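\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Prop}[Theorem]{Proposition}
\newtheorem{Cor}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Theorem]{Definition}

\newcommand{\vt}{\vartheta}
\newcommand{\est}{\hat\vartheta}
\newcommand{\ph}{\varphi}
\newcommand{\eps}{\varepsilon}
\newcommand{\Kw}{K\!w}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\leqm}{\stackrel{\times}{\leq}}
\newcommand{\geqm}{\stackrel{\times}{\geq}}

\title{\bf A Short Proof of the Cumulative Loss Bound\\
for MDL on Bernoulli Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poland and Hutter bounded the total expected square loss of the Minimum
Description Length estimator on a countable Bernoulli class by the complexity
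of the true parameter plus a series that records how the false parameters
accumulate around it. We give a short, self-contained proof based on
likelihood ratios. It needs no estimates of binomial probabilities, treats all
true parameters in $[0,1]$ at once, and yields the same bound for the larger
Hellinger loss. We also show that the terms of the series have the best
possible order, after a small correction without which the published statement
is false.
\end{abstract}

\section{Introduction}\label{secIntro}

A learner with a countable class of weighted models can average over the
class, or it can commit to the single model that gives the shortest two-part
description of the data. The first choice is the Bayes mixture, the second is
the Minimum Description Length (MDL) estimator.

What does it cost to commit to one model? Suppose that the true model $\vt_0$
has description length $\Kw(\vt_0)$. The total expected square loss of the
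mixture is then $O(\Kw(\vt_0))$ \cite{Sol78}, while the general guarantee for
MDL is $O(2^{\Kw(\vt_0)})$ \cite{PH04a}. Poland and Hutter \cite{PH04b} found
that this gap already occurs for coin tossing, and that it is caused by cheap
false parameters at many different distances from $\vt_0$. Their main result
\cite[Theorem 8]{PH04b} bounds the loss on a Bernoulli class by a constant
times
\begin{equation}\label{eqPH}
  \Kw(\vt_0)+\sum_{k=1}^\infty 2^{-\Delta(k)}\sqrt{\Delta(k)}.
\end{equation}
Here $\Delta(k)\geq0$ is the number of extra bits needed for a parameter at
distance about $2^{-k}$ from $\vt_0$, compared with the closer ones. The root
in (\ref{eqPH}) has to be read as $\sqrt{1+\Delta(k)}$. This affects the order
of a term only if $\Delta(k)<1$, and it cannot be avoided: in
\cite[Proposition 5]{PH04b} all finite $\Delta(k)$ are zero, and yet the loss
is exponential.

The only earlier proof we know of is in the appendix of the journal version
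\cite[Theorem 10]{PH06}. It partitions both the estimate and the observed
fraction of ones. The resulting double series of contributions is bounded by
means of Stirling's formula, integral estimates, and a list of inequalities
for the Kullback-Leibler divergence in different regions of the unit interval.

The proof below partitions only the estimate. A selected parameter must
outscore every competitor, and we use this fact for two competitors. One lies
between $\vt_0$ and the estimate, where concavity of the log-likelihood gives
an exponential tail in time. The other is so close to $\vt_0$ that its
likelihood ratio is rarely small. What remains is to count how often a
likelihood ratio is large, and a supermartingale does this. From
\cite{PH04b,PH06} we keep the splitting of the loss by distance, and the idea
of paying for the early steps with a telescoping sum of complexities.

Section \ref{secLR} contains the setup and three lemmas. Section \ref{secLB}
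gives a lower bound, which serves only to show optimality and may be skipped.
The theorem is proved in Section \ref{secUB} and discussed in Section
\ref{secDC}.

\section{Hellinger Distance and Likelihood Ratios}\label{secLR}

Let $\Theta\subset[0,1]$ be countable, and let $\Kw:\Theta\to[0,\infty)$ be
any function, called the \emph{complexity}. The weights $2^{-\Kw(\vt)}$ need
not be summable. The bits $x_1,x_2,\ldots$ are independent and equal to one
with probability $\vt_0\in\Theta$, and $\Prob$ and $\E$ refer to this
distribution. We write $f\leqm g$ if $f\leq cg$ for an absolute constant $c$.

If $\alpha$ is the fraction of ones in $x_{1:n}=x_1\ldots x_n$, the
\emph{likelihood ratio} of $\vt\in[0,1]$ is
\begin{equation}\label{eqL}
  L_n(\vt)=\frac{P(x_{1:n}|\vt)}{P(x_{1:n}|\vt_0)}
  =\exp\big(nD(\alpha\|\vt_0)-nD(\alpha\|\vt)\big),\qquad L_0(\vt)=1,
\end{equation}
where $D(\alpha\|\vt)=\alpha\ln\frac\alpha\vt+(1-\alpha)\ln\frac{1-\alpha}{1-\vt}$.
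Strings of probability zero are ignored. The \emph{MDL estimator} $\est_n$
maximizes $2^{-\Kw(\vt)}L_n(\vt)$ over $\Theta$. As in \cite{PH04b}, a
maximizer is assumed to exist, which is automatic for summable weights. Ties
may be broken in any way. Thus $L_n(\est_n)>0$ and
\begin{equation}\label{eqBeat}
  L_n(\est_n)\geq 2^{\Kw(\est_n)-\Kw(\eta)}L_n(\eta)
  \quad\text{for all }\eta\in\Theta.
\end{equation}
The function $\ln L_n$ is concave, has its maximum at $\alpha$, and vanishes
at $\vt_0$. Hence
\begin{equation}\label{eqConc}
  L_n\big(\vt_0+s(\vt-\vt_0)\big)\geq L_n(\vt)^s\quad\text{for }0\leq s\leq1.
\end{equation}

We measure distances by angles. Write $\vt=\sin^2\ph(\vt)$ with
$\ph(\vt)\in[0,\frac\pi2]$, and put
\[
  d(\vt)=|\ph(\vt)-\ph(\vt_0)|.
\]
Then $|\vt-\vt_0|\leq d(\vt)$ and
$\cos d(\vt)=\sqrt{\vt\vt_0}+\sqrt{(1-\vt)(1-\vt_0)}$. On $[0,\frac\pi2]$ we
have $u^2/3\leq1-\cos u\leq u^2/2$ and $\cos u\leq e^{-u^2/2}$. So $d(\vt)^2$
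is within a constant factor of the squared Hellinger distance
$2-2\cos d(\vt)$. Moreover, $L_n(\vt)$ is a product of i.i.d.\ factors, and
\begin{equation}\label{eqMom}
  \E L_n(\vt)\leq1,\qquad
  \E\sqrt{L_n(\vt)}=\cos^nd(\vt)\leq e^{-nd(\vt)^2/2}.
\end{equation}

The first lemma compares distances uniformly in $\vt_0$. Because of it, true
parameters near $0$ or $1$ will need no separate treatment.

\begin{Lemma}\label{lemDist}
If $|\eta-\vt_0|\leq\lambda|\vt-\vt_0|$ and $0\leq\lambda\leq8$, then
$d(\eta)^2\leqm\lambda\,d(\vt)^2$.
\end{Lemma}

\begin{proof}
We may assume $|\eta-\vt_0|=\lambda|\vt-\vt_0|>0$. Let
$V(y)=y(1-\vt_0)+\vt_0(1-y)$. For $y\neq\vt_0$, the subtraction formula for
the sine gives
\[
  \sin^2d(y)=\frac{(y-\vt_0)^2}{\big(\sqrt{y(1-\vt_0)}+\sqrt{\vt_0(1-y)}\big)^2},
\]
and the denominator lies between $V(y)$ and $2V(y)$. Since $|V'|\leq1$ and
$|\eta-\vt_0|\leq V(\eta)$, we have
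$V(\vt)\leq V(\eta)+|\vt-\eta|\leq(2+1/\lambda)V(\eta)$. Therefore
$\sin^2d(\eta)\leq2\lambda(2\lambda+1)\sin^2d(\vt)$. Now use
$\frac2\pi u\leq\sin u\leq u$.
\end{proof}

Next we count how often a fixed likelihood ratio exceeds a threshold. Bounds
of this kind are implicit in \cite{PH04a} and explicit in
\cite[Appendix A]{LMTY26}, where they are obtained by telescoping affinities
and by stopping. The potential below combines these two arguments.

\begin{Lemma}\label{lemOne}
For $\vt\neq\vt_0$ and $A>0$,
\[
  \sum_{n=0}^\infty\Prob\big(L_n(\vt)\geq A\big)\leq\frac{3}{A\,d(\vt)^2}.
\]
\end{Lemma}

\begin{proof}
Let $Y_n=L_n(\vt)/A$ and $F_n=\min\{Y_n,\sqrt{Y_n}\}$. If $Y_n<1$, then
$\E(F_{n+1}|x_{1:n})\leq Y_n=F_n$. If $Y_n\geq1$, then
$\E(F_{n+1}|x_{1:n})\leq\sqrt{Y_n}\cos d(\vt)\leq F_n-d(\vt)^2/3$. So
$\frac13d(\vt)^2\,\Prob(Y_n\geq1)\leq\E F_n-\E F_{n+1}$, and these differences
sum to at most $F_0\leq1/A$.
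\end{proof}

To pass from one parameter to an interval, we use a grid that is uniform in
the angle. This is the quantization by Fisher information known from two-part
coding \cite{Ris96}. Discretizing a maximized likelihood ratio is also common
in sequential testing \cite{Lor73,SRR20}, and a relative mesh of order
$t^{-1/2}$ at level $t$ appears, for slices of time, in
\cite[Theorem 2]{Gar13}.

\begin{Lemma}\label{lemMax}
For $\vt_0<a\leq1$ and every real $t$,
\[
  d(a)^2\sum_{n=1}^\infty\Prob\Big(\max_{a\leq\vt\leq1}L_n(\vt)\geq2^t\Big)
  \leqm2^{-t}\sqrt{1+|t|}.
\]
\end{Lemma}

\begin{proof}
Put $h=d(a)$ and $\eps=\frac13(1+|t|)^{-1/2}$. Define $a=a_0<a_1<\ldots$ by
$\ph(a_i)=\ph(a)+i\eps h$, as long as this is at most $\frac\pi2$. We claim
that on the event in question, $L_n(a_i)\geq2^{t-1}$ for some $i$.

If $\alpha\leq a$, the maximum is attained at $a_0$. Otherwise let $a_i$ be
the last grid point strictly below $\alpha$, and write $\ph=\ph(a_i)$ and
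$\psi=\ph(\alpha)$. Then $0<\psi-\ph\leq\eps h\leq\ph$, so
$\sin\psi\leq2\sin\ph$. From $\ln y\leq y-1$ we get
\[
  D(\alpha\|a_i)\leq\frac{(\alpha-a_i)^2}{a_i(1-a_i)}
  =\sin^2(\psi-\ph)\Big(\frac{\sin\psi}{\sin\ph}+\frac{\cos\psi}{\cos\ph}\Big)^2
  \leq9\eps^2h^2,
\]
while Jensen's inequality gives
$D(\alpha\|\vt_0)\geq-2\ln\cos d(\alpha)\geq h^2$. By (\ref{eqL}),
\[
  \log_2L_n(a_i)\geq(1-9\eps^2)\log_2L_n(\alpha)\geq t-\frac{t}{1+|t|}\geq t-1,
\]
as claimed. Since $d(a_i)=(1+i\eps)h$, Lemma \ref{lemOne} bounds the left side
of the assertion by
$6\cdot2^{-t}\sum_{i\geq0}(1+i\eps)^{-2}\leq6\cdot2^{-t}(1+1/\eps)$.
\end{proof}

\section{Lower Bound}\label{secLB}

The square root in Lemma \ref{lemMax} reflects a loss that MDL really suffers.
To see this, we modify the example of \cite[Proposition 5]{PH04b} by putting
several false parameters at each scale.

\begin{Prop}\label{propLB}
Fix $\Delta\geq0$ and an integer $M\geq1$ with $2^{-1/M}(1+\Delta)>\Delta$.
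Let $\Theta$ consist of $\vt_0=\frac12$, with complexity $\log_2(MN)$, and the
points $\frac12+2^{-i/M}$ for $M<i\leq MN$, each with complexity
$\log_2(MN)+\Delta$. Then the weights sum to at most one, and for all
sufficiently large integers $N$,
\[
  \sum_{n=1}^\infty\E(\est_n-\vt_0)^2\geqm N\,2^{-\Delta}\sqrt{1+\Delta}.
\]
\end{Prop}

\begin{proof}
The first assertion holds because $|\Theta|\leq MN$. Put $u=\alpha-\frac12$,
$Z_n=2u\sqrt n$, and $z=\sqrt{2(1+\Delta)\ln2}>1$. Suppose that
$n\leq4^{N-1}$ and $Z_n>z$. Then $2^{-N}<u\leq\frac12$, so some
$\eta\in\Theta$ satisfies $2^{-1/M}u\leq\eta-\frac12<u$. Pinsker's inequality
$D(\alpha\|\frac12)\geq2u^2$ yields $L_n(\alpha)\geq2^{1+\Delta}$, and then
$L_n(\eta)>2^\Delta$ by (\ref{eqConc}). Thus $\eta$ scores strictly better
than $\vt_0$. It also scores strictly better than the false parameters below
it, since $L_n$ increases strictly on $[\frac12,\alpha]$. Hence
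$\est_n-\vt_0\geq u/2$.

It follows that $\E(\est_n-\vt_0)^2\geq c_n/(16n)$ for $n\leq4^{N-1}$, where
$c_n=\E(Z_n^2\mathbf 1_{Z_n>z})$ does not depend on $N$. By the central limit
theorem,
\[
  \liminf_{n\to\infty}c_n\geq\frac{z}{\sqrt{2\pi}}\int_z^\infty ye^{-y^2/2}\,dy
  =\frac{z\,2^{-1-\Delta}}{\sqrt{2\pi}}.
\]
As $\sum_{n\leq4^{N-1}}1/n\sim N\ln4$, the bound follows.
\end{proof}

\section{Upper Bound}\label{secUB}

For $S\subset\mathbb R$, write $\Kw(S)=\inf\{\Kw(\vt):\vt\in S\cap\Theta\}$,
with $\inf\emptyset=\infty$.

\begin{Def}\label{defInt}
Let $[0,1]=J_0\supset J_1\supset\ldots$ be intervals containing $\vt_0$ such
that, with $I_k=J_{k-1}\setminus J_k$,
\begin{equation}\label{eqInt}
  |\vt-\vt_0|\leq2^{-k}\ \text{ on }J_k,\qquad
  |\vt-\vt_0|\geq2^{-k-2}\ \text{ on }I_k.
\end{equation}
The sets $I_k$, $k\geq1$, partition $[0,1]\setminus\{\vt_0\}$. Put
\[
  \Delta(k)=\max\{\Kw(I_k)-\Kw(J_k),0\}=\Kw(I_k)-\Kw(J_{k-1}).
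\]
The two expressions agree because $\Kw(J_{k-1})=\min\{\Kw(I_k),\Kw(J_k)\}$.
\end{Def}

Poland and Hutter take for $J_k$ the left, middle, or right half of $J_{k-1}$,
according as $\vt_0$ lies in its first three eighths, its middle quarter, or
its last three eighths. Then $J_k$ has length $2^{-k}$, and an eighth of the
length of $J_{k-1}$ separates $\vt_0$ from $I_k$. So (\ref{eqInt}) holds for
their construction.\footnote{Their intervals are half-open, starting from
$[0,1)$. We add the point $1$ to every interval that ends there, which matters
only if $1\in\Theta$. If it is left out and $\vt_0<1$, the proof below applies
unchanged to all estimates other than $1$. The estimate $1$ requires a string
of ones, so it adds at most $\sum_{n\geq0}\vt_0^n(1-\vt_0)^2\leq1$ to the
square loss.}

\begin{Theorem}\label{thMain}
For every countable $\Theta\subset[0,1]$, every complexity function $\Kw$, and
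every $\vt_0\in\Theta$,
\[
  \sum_{n=0}^\infty\E(\est_n-\vt_0)^2\ \leq\ \sum_{n=0}^\infty\E\,d(\est_n)^2
  \ \leqm\ \Kw(\vt_0)+\sum_{k=1}^\infty2^{-\Delta(k)}\sqrt{1+\Delta(k)},
\]
where terms with $\Delta(k)=\infty$ are zero.
\end{Theorem}

\begin{proof}
Only the second inequality needs proof. At $n=0$ the estimate has minimal
complexity. It is therefore $\vt_0$ or lies in an $I_k$ with $\Delta(k)=0$,
and the $k$th term of the series covers its loss. For $n\geq1$ it suffices to
treat estimates above $\vt_0$, since Definition \ref{defInt} is symmetric
under exchanging zeros and ones.

Fix $k$ such that $I_k\cap\Theta$ has a point above $\vt_0$. Put
$a=\vt_0+2^{-k-2}$ and $h=d(a)$, and let $B_n$ be the event that
$\est_n\in I_k$ and $\est_n>\vt_0$. On $B_n$ we have
$a\leq\est_n\leq\vt_0+2^{-k+1}$, so $d(\est_n)^2\leqm h^2$ by Lemma
\ref{lemDist}. It is thus enough to bound the sum over these $k$ of
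\[
  C(k)=h^2\sum_{n=1}^\infty\Prob(B_n).
\]

\emph{Step 1: A competitor on the same side.}
Let $m_i=\Kw([\vt_0,\vt_0+2^{-i}])$ and $b_k=m_{k+3}-m_{k-1}$. The $m_i$ are
nondecreasing and lie in $[0,\Kw(\vt_0)]$, so
\begin{equation}\label{eqTele}
  b_k\geq0\quad\text{and}\quad\sum_{k=1}^\infty b_k\leq4\Kw(\vt_0).
\end{equation}
Suppose that $B_n$ occurs, and let $R=L_n(\est_n)$. By (\ref{eqConc}),
$L_n(a)\geq\min\{1,R\}$. If $R<1$, consider any
$\eta\in\Theta\cap[\vt_0,\vt_0+2^{-k-3}]$. It lies in the first half of the
segment from $\vt_0$ to $\est_n$, so $L_n(\eta)\geq\sqrt R$ by (\ref{eqConc}),
and (\ref{eqBeat}) gives $\sqrt R\geq2^{m_{k-1}-\Kw(\eta)}$. Taking the
supremum over $\eta$, we get $\sqrt R\geq2^{-b_k}$. In either case
$\sqrt{L_n(a)}\geq2^{-b_k}$. Markov's inequality and (\ref{eqMom}) now give,
in the usual way (compare \cite{BC91}),
\begin{equation}\label{eqTail}
  \Prob(B_n)\leq2^{b_k}e^{-nh^2/2}\leq e^{-nh^2/4}
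  \quad\text{whenever }nh^2>4b_k.
\end{equation}

\emph{Step 2: A competitor close to the truth.}
Divide the positive integers $i$ into \emph{blocks} according to the value of
$\lfloor\Kw(J_{i-1})\rfloor$. Let $j\geq k$ be in the same block as $k$. Then
we can fix $\eta\in J_{j-1}\cap\Theta$ with $\Kw(\eta)<\Kw(J_{k-1})+1$. On
$B_n$, (\ref{eqBeat}) yields $L_n(\est_n)\geq2^{\Delta(k)-1}L_n(\eta)$, and so
\begin{equation}\label{eqAlt}
  \max_{a\leq\vt\leq1}L_n(\vt)\geq2^{\Delta(k)-3}
  \qquad\text{or}\qquad L_n(\eta)<\tfrac14.
\end{equation}
Lemma \ref{lemMax} takes care of the first alternative. For the second, note
that $|\eta-\vt_0|\leq2^{k-j+3}|a-\vt_0|$. By Markov's inequality,
(\ref{eqMom}), and Lemma \ref{lemDist},
\[
  \Prob\big(L_n(\eta)<\tfrac14\big)\leq4\,\E\big(1-\sqrt{L_n(\eta)}\big)^2
  \leq8\big(1-\cos^nd(\eta)\big)\leq4n\,d(\eta)^2\leqm2^{k-j}nh^2.
\]
For $nh^2>4b_k$, the geometric mean of this bound and (\ref{eqTail}) gives
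\[
  \Prob\big(B_n\text{ and }L_n(\eta)<\tfrac14\big)
  \leqm2^{(k-j)/2}\sqrt{nh^2}\,e^{-nh^2/8}\leqm2^{(k-j)/2}e^{-nh^2/16}.
\]
We have $h^2\sum_{n\geq1}e^{-nh^2/16}\leq16$, and the times with
$nh^2\leq4b_k$ contribute at most $4b_k$ to $C(k)$. Adding these early times
and the two alternatives in (\ref{eqAlt}), we obtain
\begin{equation}\label{eqCk}
  C(k)\leqm b_k+2^{-\Delta(k)}\sqrt{1+\Delta(k)}+2^{(k-j)/2}.
\end{equation}

\emph{Step 3: Summation.}
The numbers $\Kw(J_{i-1})$ are nondecreasing and lie in $[0,\Kw(\vt_0)]$.
Hence there is one infinite block, and there are at most $\Kw(\vt_0)$ finite
ones. If $k$ is in the infinite block, let $j\to\infty$, which removes the
last term of (\ref{eqCk}). In a finite block, take for $j$ its largest
element. The last terms then sum over the block to at most
$\sum_{i\geq0}2^{-i/2}<4$, and so over all $k$ to at most $4\Kw(\vt_0)$.
Together with (\ref{eqTele}), this proves the theorem.
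\end{proof}

No function of smaller order can take the place of
$2^{-\Delta}\sqrt{1+\Delta}$.

\begin{Cor}\label{corSharp}
Let $g:[0,\infty]\to[0,\infty)$ with $g(\infty)=0$. Suppose that
\[
  \sum_n\E(\est_n-\vt_0)^2\leq c\Big(\Kw(\vt_0)+\sum_kg(\Delta(k))\Big)
\]
for all finite classes whose weights sum to at most one. Then
$c\,g(\Delta)\geqm2^{-\Delta}\sqrt{1+\Delta}$ for all $\Delta\geq0$.
\end{Cor}

\begin{proof}
In Proposition \ref{propLB}, each $\Delta(k)$ is $\Delta$ or $\infty$, and by
(\ref{eqInt}) it is $\infty$ for $k>N+1$. The loss is therefore at most
$c\log_2(MN)+c(N+1)g(\Delta)$. Divide by $N$ and let $N\to\infty$.
\end{proof}

\section{Discussion and Conclusions}\label{secDC}

The proof shows where each part of the bound comes from. The factor
$2^{-\Delta(k)}$ is, up to a constant, the initial value of a supermartingale,
and the root counts the grid points per scale. The term $\Kw(\vt_0)$ arises
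because the least complexity in a neighborhood of $\vt_0$ can rise by at most
that much as the neighborhood shrinks, and each bit of this rise costs a
constant. Beyond the i.i.d.\ property, the only information used about the
distribution of the data is the pair of moments (\ref{eqMom}).

The applications to uniformly distributed weights and to finite classes in
\cite[Section 5]{PH04b} carry over to the Hellinger loss. They are not harmed
by the corrected root, since $2^{-\Delta}\sqrt{1+\Delta}$ is at most one,
decreasing, and integrable. For instance, a class of $N$ parameters has total
Hellinger loss $O(N+\Kw(\vt_0))$.

Corollary \ref{corSharp} with $\Delta=0$ confirms that the correction is
necessary. With $\Delta\to\infty$ it shows that the removal of the root
proposed in \cite[Conjecture 13]{PH04b} fails for general complexity
functions, even under the Kraft inequality. It does not decide the case where
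$\Kw$ is prefix Kolmogorov complexity, which motivated that conjecture.

We also leave open the extension to larger alphabets. Lemma \ref{lemOne} holds
there with the same proof. Step 1, however, uses a competitor on the segment
between the truth and the estimate, and in higher dimension the cheap
parameters near the truth need not lie on that segment.

\end{document}
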